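# Exact Learning of All Equational Theories with One Auxiliary Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

An equational theory can be learned by asking a teacher whether ground equations hold and whether a proposed presentation is correct. Caulfield and Tiwari gave a polynomial-time algorithm for theories whose variables occur only at depth one, and suggested that the word problem prevents going much further.

This paper shows that the word problem is not the obstacle. If hypotheses may mention one auxiliary constant, then a single algorithm learns *every* finitely presented theory in polynomial time, over any signature with a symbol of arity at least two. Its output is a shortest presentation and does not contain the constant. Without the constant, allowing variables at depth two raises the cost to $2^{\Theta(n)}$, even for finite algebras with easy word problems. For depth one and arity $d$, a learner that makes subexponentially many queries may need hypotheses with $\Omega(|E|^d)$ equations for a target $E$. Both lower bounds are unconditional and allow arbitrary presentations over the signature as hypotheses.

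## 1. Introduction

A finite set of equations can define a group, a data type or a functional program. The price of this generality is the word problem: no algorithm decides whether a given equation follows from a given set. Much work in equational reasoning therefore seeks syntactic restrictions that make the word problem easy. One such restriction is shallowness, which confines variables to depth at most one (Comon et al., 1994; Nieuwenhuis, 1996).

Query learning has followed a similar path. Angluin (1987) learned finite automata from membership and equivalence queries, Sakakibara (1990) extended her method to trees, and Arimura et al. (2000) treated restricted rewrite systems. The closest work to ours is that of Caulfield and Tiwari, who learn non-collapsing shallow theories over a fixed signature in polynomial time. They first use auxiliary constants in membership queries and then show how to do without them. They expect efficient learning to require an efficient word problem, and conclude that their class is near the limit of what can be learned. We know of no earlier superpolynomial lower bound in their query model.

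We ask whether it is really the word problem that limits learning. The answer is no, in both directions.

- With one auxiliary constant in its hypotheses, a learner can identify every finitely presented theory in polynomial time, including those with undecidable word problems (Theorem 7).
- With no auxiliary symbols, theories of variable depth two admit nothing essentially better than exhaustive search, even when their word problems are easy (Theorem 9).

The obstacle is the cost of *stating* what the remaining candidates have in common. The same obstacle forces an exponential dependence on arity for shallow theories (Theorem 10). If the target leaves one non-constant symbol unused, polynomial-time learning is possible with no auxiliary symbol at all (Theorem 11).

The upper bounds describe the power of the learning model and are not practical procedures. A teacher for an undecidable theory cannot be computable, and our learner hands its own computations to that teacher. Lemma 6 gives a query bound that does not rely on this device.

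Several tools are borrowed. Our voting strategy is the halving method with membership queries (Littlestone, 1988; Hegedüs, 1995; Hellerstein et al., 1996; see also Chase and Freitag, 2020). Bshouty et al. (1996) and Köbler and Lindner (1997) implement such methods with computational oracles, and the former simulate their oracle by subset and superset queries. Specification with hidden operations is studied by Bergstra and Tucker (1987), and replacing operations by jointly universal terms by McNulty (1976). The lower bounds use the sunflower argument of Angluin (1988), which Konev et al. (2018) adapted to description logics. What is new is the universal learner and the construction of sunflowers whose cores have no short presentation, whatever identities are allowed.

## 2. Notation and Background

Throughout, $\Sigma$ is a finite signature with at least one constant and with maximum arity $d\ge 2$. We write $T(\Sigma)$ for its ground terms, $\|t\|$ for the number of symbols in $t$, and $T_m$ for the ground terms of size at most $m$. An equation is *over* $T_m$ if both sides lie in $T_m$.

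A *presentation* $E$ is a finite set of equations, and $|E|$ is their number. Its *length* is the number of bits in a fixed prefix encoding, with symbols and variables numbered in binary. We write $Th_G(E)$ for the set of equations between terms of $T(\Sigma)$ that are provable from $E$. We keep this definition when $E$ contains symbols outside $\Sigma$. The set $Th_G(E)$ is a congruence on $T(\Sigma)$, and the quotient is the *initial algebra*.

The *variable depth* of $E$ is the greatest depth at which a variable occurs. We call $E$ *shallow* if this is at most one, *non-collapsing* if no side of an equation is a variable, and *linear* if no side repeats a variable.

A learner may ask two kinds of question about a target $E$. A *membership query* asks whether a ground $\Sigma$-equation lies in $Th_G(E)$. An *equivalence query* poses a presentation $H$. The teacher accepts if $Th_G(H)=Th_G(E)$, and otherwise returns any equation in the symmetric difference.

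A *plain* learner poses only presentations over $\Sigma$. This is the model in Section 6 of Caulfield and Tiwari. A learner *with an auxiliary constant* may also use one constant $\alpha\notin\Sigma$ in $H$. Membership queries and counter-examples never contain $\alpha$.

Let $n$ be the least length of a presentation, in the class being learned, with the same ground theory as the target. The learner is not told $n$. Let $M$ be the size of the largest counter-example received so far, or $1$ if there is none. A learner runs in *polynomial time* if it terminates and the time used up to any moment is polynomial in $n$ and $M$.

We use the following standard theorem (Tärnlund, 1977; Andréka and Németi, 1978).

**Theorem 1** *Let $R$ be a recursively enumerable relation on the ground terms of a finite signature $\Gamma$. There is a finite set of definite Horn clauses without equality, over a finite signature $\Gamma'\supseteq\Gamma$, in whose least Herbrand model some predicate has extension exactly $R$.*

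## 3. Properties of Ground Theories

This section states the algebraic facts behind our results. Their proofs are in the appendix.

### 3.1 Voting

Let $D\subseteq T(\Sigma)$ be closed under subterms. A *partial congruence* on $D$ is an equivalence relation $\rho$ on $D$ that relates $f(s_1,\dots,s_k)$ to $f(t_1,\dots,t_k)$ whenever both lie in $D$ and $s_i\mathrel\rho t_i$ for all $i$.

For a finite non-empty set $V$ of presentations, let $\mu(\varphi)$ be the fraction of its members that prove the equation $\varphi$. We say that $\varphi$ *splits* $V$ if
$$\frac1{d+1}\le\mu(\varphi)\le\frac d{d+1}.$$
Let $\mathit{maj}_m(V)$ be the set of equations $\varphi$ over $T_m$ with $\mu(\varphi)>d/(d+1)$.

**Lemma 2** *If no equation over $T_m$ splits $V$, then $\mathit{maj}_m(V)$ is a partial congruence on $T_m$.*

**Example 1** *Let $V$ consist of $\{a\approx b\}$, $\{b\approx c\}$ and $\{a\approx b,\ b\approx c\}$. A simple majority accepts $a\approx b$ and $b\approx c$ but rejects $a\approx c$, so no hypothesis agrees with it. Each of these equations splits $V$.*

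### 3.2 Presenting a Partial Congruence

The relation $\mathit{maj}_m(V)$ may have exponentially many classes. To present it briefly, we need a term whose value it leaves undetermined. A *gap* for a partial congruence $\rho$ on $D$ is either the constant $\alpha$, or a term $f(t_1,\dots,t_k)$ with all $t_i\in D$ such that $D$ contains no $f(s_1,\dots,s_k)$ with $s_i\mathrel\rho t_i$ for all $i$.

**Proposition 3** *Let $e$ be a Turing machine that accepts exactly the pairs in a partial congruence $\rho$ on $D$, and let $\gamma$ be $\alpha$ or a term of $T(\Sigma)$. From $\Sigma$, $e$ and $\gamma$ one can compute in polynomial time a presentation $H(e,\gamma)$, using only symbols from $\Sigma$ and $\gamma$, such that:*

*(a) $\rho\subseteq Th_G(H(e,\gamma))$;*

*(b) if $\gamma$ is a gap for $\rho$, then $H(e,\gamma)$ proves no other equations between terms of $D$.*

### 3.3 Sunflowers

A *sunflower* is a family of at least two presentations with distinct ground theories, any two of which intersect in the same congruence $\theta$. We call $\theta$ the *core*. It *needs $N$ equations* if every $\Sigma$-presentation $H$ with $Th_G(H)=\theta$ has $|H|\ge N$. There is no restriction on the size or shape of the equations in $H$.

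**Proposition 4** *Fix $\Sigma$ with at least two constants. For each $\ell\ge1$ there is a sunflower of $2^\ell$ linear, non-collapsing presentations of variable depth two and length $O(\ell)$ such that:*

*(a) the core needs $2^\ell$ equations;*

*(b) the core and each member have finitely many ground classes, each containing a term of size $O(\ell)$;*

*(c) for each member, provability of a ground equation $s\approx t$ is decidable in time $O(\ell(\|s\|+\|t\|))$.*

Let $\Sigma_d$ have $2d+1$ symbols of arity $d$, two unary symbols and one constant.

**Proposition 5** *For each $\ell\ge1$ there is a sunflower of $2^\ell$ linear, non-collapsing shallow presentations over $\Sigma_d$, each with $2d\ell$ equations of size $O(\ell+d)$, such that:*

*(a) the core $\theta$ needs $\ell^d$ equations;*

*(b) if $H$ is a $\Sigma_d$-presentation and $Th_G(H)\ne\theta$, then they differ on an equation of size polynomial in $\|H\|$, $\ell$ and $d$.*

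## 4. Learning From Queries With One Auxiliary Symbol

We first give the learner an oracle for the halting problem. We then show that the teacher can replace this oracle.

### 4.1 The Algorithm

The state consists of a length bound $\beta$, a size bound $m$, and a set $S$ of labelled ground equations. Initially $\beta=m=1$ and $S=\emptyset$. At all times, $V$ denotes the set of $\Sigma$-presentations of length at most $\beta$ that agree with $S$. It is never stored explicitly.

To *record* an equation, the learner labels it by a membership query and adds it to $S$. If the equation is not over $T_m$, the learner also sets $m$ to twice its size. Each round has the following steps.

1. While $V$ is empty, double $\beta$.
2. Pose a shortest member of $V$. If it is accepted, output it. Otherwise record the counter-example, and end the round if $V$ is now empty.
3. If some equation over $T_m$ splits $V$, record it and end the round.
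4. Otherwise pose $H(e,\alpha)$, where $e$ accepts $\mathit{maj}_m(V)$. If it is rejected, record the counter-example.

If a hypothesis $H^*$ is accepted in step 4, the learner enters a final phase that removes $\alpha$. It repeatedly poses a shortest $\Sigma$-presentation that agrees with $H^*$ on all equations over $T_m$, recording each counter-example. It outputs the first one accepted.

**Lemma 6** *This algorithm outputs a shortest $\Sigma$-presentation of the target's ground theory after $O(dn+\log M)$ queries. With an oracle for the halting problem it runs in polynomial time. In particular, its queries have polynomial size.*

**Proof** Once $\beta\ge n$, the set $V$ contains a correct presentation. Hence $\beta\le2n$. Also $m\le2M$, and every change at least doubles $m$.

Step 3 multiplies $|V|$ by at most $d/(d+1)$. By Lemma 2 and Proposition 3, the hypothesis in step 4 agrees with $\mathit{maj}_m(V)$ over $T_m$. A counter-example over $T_m$ therefore multiplies $|V|$ by less than $1/(d+1)$, and any other counter-example increases $m$. Since $|V|\le2^{\beta+1}$, each value of $\beta$ allows $O(d\beta)$ rounds that leave $m$ unchanged. Summing over the values of $\beta$ gives $O(dn+\log M)$ rounds up to any moment. In the final phase no counter-example is over $T_m$, so each one increases $m$.

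Every presentation posed in step 2 or in the final phase has length at most $n$, and is excluded for the rest of its phase once rejected. The algorithm therefore terminates, and its output is shortest.

For the time bound, consider all statements "$E'\vdash\varphi$", where $E'$ has length at most $\beta$ (or is $H^*$) and $\varphi$ is over $T_m$ or occurs in $S$. The logarithm of their number is polynomial in $n$ and $M$. Let $\nu$ be the number that are true. Whether $\nu\ge j$ is a halting question, so binary search finds $\nu$ with polynomially many oracle calls.

Given the state and $\nu$, a machine can decide all these statements: it enumerates proofs until $\nu$ of them are proved. Thus $e$ can be a fixed program with the state and $\nu$ attached. The emptiness of $V$, a shortest member of $V$, and a splitting equation (or the fact that none exists) are likewise computable from the state and $\nu$. Each answer has polynomial length, so the learner obtains it bit by bit from the oracle. The final phase is handled in the same way, doubling $\beta$ until a candidate exists. ■

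### 4.2 Replacing the Oracle

**Theorem 7** *There is a deterministic learner with one auxiliary constant that learns all finite presentations over $\Sigma$ in polynomial time. It outputs a shortest $\Sigma$-presentation of the target's ground theory. If $\Sigma$ is part of the input, the time is also polynomial in $|\Sigma|$ and $d$.*

**Proof** It suffices to answer halting questions. The learner first poses $\emptyset$ and $\{x\approx y\}$, to find out whether the target is the identity relation, the total relation, or neither.

Given a machine $Z$, let $e_Z$ accept a pair $(s,t)$ of ground terms if $s=t$ or $Z$ halts. The accepted relation is a congruence on $T(\Sigma)$ in either case. By Proposition 3, $Th_G(H(e_Z,\alpha))$ is total if $Z$ halts and is the identity otherwise.

The learner poses $H(e_Z,\alpha)$. If the target is the identity or is total, acceptance or rejection reveals whether $Z$ halts. Otherwise the teacher returns a counter-example, which holds in the target exactly when $Z$ does not halt. One membership query settles the question.

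The bounds in Proposition 3 and Lemma 6 are polynomial in $|\Sigma|$ and $d$, which gives the last claim. ■

## 5. Limits of Learning Without Auxiliary Symbols

A plain learner can still work out the vote, but it may be unable to write the result down. The lower bounds in this section allow unlimited computation between queries.

**Lemma 8** *Suppose a sunflower has $L$ members and its core $\theta$ needs $N$ equations. Every plain learner for the family can be forced to make $L-1$ queries or to pose a hypothesis with at least $N$ equations. Until then, the counter-example to each hypothesis $H$ is a smallest equation on which $Th_G(H)$ and $\theta$ differ.*

**Proof** Answer as if the target were $\theta$. No hypothesis with fewer than $N$ equations is accepted. Each answer concerns one equation, and is valid for a member $E$ unless that equation lies in $Th_G(E)\setminus\theta$. These sets are pairwise disjoint. After $Q$ queries, all answers are therefore valid for at least $L-Q$ members. The learner cannot stop while two remain. ■

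Randomness does not help. Let the teacher for each member give the answer for $\theta$ whenever it is valid. For fixed coin tosses, a run of $Q$ queries differs from the run against $\theta$ for at most $Q$ members, and its output is correct for at most one other. A learner limited to $Q$ queries and to hypotheses with fewer than $N$ equations thus identifies a uniformly random member with probability at most $(Q+1)/L$.

### 5.1 Variables at Depth Two

**Theorem 9** *Fix $\Sigma$ with at least two constants. For each $\ell$, every plain learner for presentations of variable depth at most two can be forced to make $2^\ell-1$ queries or to pose a hypothesis with at least $2^\ell$ equations. The target has length $O(\ell)$ and all counter-examples have size $O(\ell)$. This holds even for linear, non-collapsing targets with finite initial algebras and word problems decidable in time $O(\ell(\|s\|+\|t\|))$.*

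**Proof** Apply Lemma 8 to Proposition 4. It remains to bound the counter-examples. Let $\eta$ be the core or the ground theory of a member, and choose a representative of size $O(\ell)$ in each class. The congruence $\eta$ is generated by its equations $f(r_1,\dots,r_k)\approx r$ in which $r$ and the $r_i$ are representatives. A different congruence either omits one of these equations, or strictly contains $\eta$ and so relates two distinct representatives. In both cases it differs from $\eta$ on an equation of size $O(\ell)$. ■

Posing all presentations in order of length takes time $2^{O(n)}$. The optimal cost at depth two is therefore $2^{\Theta(n)}$ without the auxiliary constant, and polynomial with it.

### 5.2 The Dependence on Arity

Lemma 8 and Proposition 5 immediately give the following.

**Theorem 10** *Every plain learner for linear, non-collapsing shallow presentations over $\Sigma_d$ can be forced, on a target with $2d\ell$ equations of size $O(\ell+d)$, to make $2^\ell-1$ queries or to pose a hypothesis with at least $\ell^d$ equations. Until then, each counter-example has size polynomial in $\ell$, $d$ and the size of the hypothesis it refutes.*

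For a fixed signature, Caulfield and Tiwari bound their canonical presentation by $O(|E|^{2d})$ equations. Pruning brings this down to our exponent. By their Corollary 5, it uses $O(|E|)$ distinct ground terms at depth one. After renaming variables into $x_1,\dots,x_{2d}$, its equations are edges of a graph on $O(|E|^d)$ terms. A spanning forest of that graph presents the same theory.

### 5.3 Targets With an Unused Symbol

Finiteness matters in Theorem 9, because it leaves no gap inside $T(\Sigma)$. When gaps are known in advance, the learner can force the teacher either to be informative or to return ever larger counter-examples. The next result relies on the fact that polynomial time is measured against $M$ as well as $n$. It gives no polynomial bound in $n$ alone.

**Theorem 11** *Let $h\in\Sigma$ be non-constant. The class of all presentations in which $h$ does not occur has a plain polynomial-time learner.*

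**Proof** Fix a constant $c$. Put $g_0:=c$ and $g_{j+1}:=h(g_j,c,\dots,c)$. We claim that if $E'$ omits $h$ and does not prove $x\approx y$, then it does not equate $g_m$ with any term of $T_m$.

Take the free model of $E'$ over $\Sigma\setminus\{h\}$ on generators $z_1,z_2,\dots$, and let $A_j$ be the subalgebra generated by $z_1,\dots,z_j$. Then $z_{j+1}\notin A_j$, since otherwise $E'\vdash x\approx y$. Let $h$ return $z_{j+1}$, where $j$ is least such that all its arguments lie in $A_j$. In this model $g_m$ has value $z_m$. A term of $T_m$ contains fewer than $m$ copies of $h$, so its value lies in $A_{m-1}$. This proves the claim.

Restrict $V$ to presentations omitting $h$. Begin by posing $\{x\approx y\}$ and recording the counter-example, so that the claim applies to all of $V$. Run the algorithm of Section 4, outputting any accepted hypothesis, with three changes.

1. In step 3, search $T_{m'}$, where $m':=\|g_m\|$, and record a splitting equation without changing $m$. If there is none, $\mathit{maj}_{m'}(V)$ is a partial congruence that relates $g_m$ to no term of $T_m$. Take a minimal subterm $f(s_1,\dots,s_k)$ of $g_m$ with this property, and choose $t_i\in T_m$ related to $s_i$. Then $\gamma:=f(t_1,\dots,t_k)$ is a gap for $\mathit{maj}_m(V)$. Compute it as in Lemma 6 and use it in place of $\alpha$.
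2. For a halting question, restrict $e_Z$ to $T_m$. Replace $\alpha$ by a minimal subterm of $g_m$ outside $T_m$, which is a gap for the identity on $T_m$. By Proposition 3, the hypothesis proves all equations over $T_m$ if $Z$ halts, and only the trivial ones otherwise. A counter-example over $T_m$ answers the question as before. Any other counter-example is recorded, and the round is abandoned.
3. Whenever $m$ increases, pose all $O(m)$ presentations of length at most $\log_2m$.

As in Lemma 6, only $O(dn)$ rounds leave $m$ unchanged, and $m$ increases $O(\log M)$ times. The time used up to any moment is therefore polynomial. The third change ensures termination by the time $m\ge2^n$. ■

## 6. Conclusion & Future Work

An easy word problem is neither necessary nor sufficient for learning a class of equational theories. A vote among the candidates always supplies a useful query, and one undetermined term is enough to state that query briefly. Without such a term, variables at depth two can force exhaustive search.

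We do not know whether the $\log M$ term in Lemma 6 can be removed while keeping queries of polynomial size. It is also open whether Theorem 9 holds when the targets are restricted to presentations of groups or monoids.

## References

H. Andréka and I. Németi. The generalised completeness of Horn predicate-logic as a programming language. *Acta Cybernetica*, 4, 1978.

D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75, 1987.

D. Angluin. Queries and concept learning. *Machine Learning*, 2, 1988.

H. Arimura, H. Sakamoto, and S. Arikawa. Learning term rewriting systems from entailment. In *ILP Work-in-Progress Reports*, 2000.

J. A. Bergstra and J. V. Tucker. Algebraic specifications of computable and semicomputable data types. *Theoretical Computer Science*, 50, 1987.

N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon. Oracles and queries that are sufficient for exact learning. *Journal of Computer and System Sciences*, 52, 1996.

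B. Caulfield and A. Tiwari. Exact learning of equational theories. Manuscript.

H. Chase and J. Freitag. Bounds in query learning. 2020. arXiv:1904.10122.

K. Claessen and N. Smallbone. Efficient encodings of first-order Horn formulas in equational logic. In *IJCAR*, 2018.

H. Comon, M. Haberstrau, and J.-P. Jouannaud. Syntacticness, cycle-syntacticness, and shallow theories. *Information and Computation*, 111, 1994.

T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. In *COLT*, 1995.

L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *Journal of the ACM*, 43, 1996.

J. Köbler and W. Lindner. Oracles in $\Sigma^p_2$ are sufficient for exact learning. In *ALT*, 1997.

B. Konev, C. Lutz, A. Ozaki, and F. Wolter. Exact learning of lightweight description logic ontologies. *Journal of Machine Learning Research*, 18, 2018.

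N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 1988.

G. F. McNulty. The decision problem for equational bases of algebras. *Annals of Mathematical Logic*, 10, 1976.

R. Nieuwenhuis. Basic paramodulation and decidable theories. In *LICS*, 1996.

Y. Sakakibara. Learning context-free grammars from structural data in polynomial time. *Theoretical Computer Science*, 76, 1990.

S.-Å. Tärnlund. Horn clause computability. *BIT*, 17, 1977.

## Appendix

### Proof of Lemma 2

Each instance of reflexivity, symmetry, transitivity or congruence within $T_m$ has at most $d$ premises. Suppose they all lie in $\mathit{maj}_m(V)$. Each fails in less than a $1/(d+1)$ fraction of $V$, so the conclusion holds in more than a $1/(d+1)$ fraction. The conclusion does not split $V$, so it lies in $\mathit{maj}_m(V)$. ■

### Proof of Proposition 3

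We describe $\rho$ by Horn clauses, turn the clauses into equations, and then eliminate the extra symbols.

*Clauses.* Let $\Gamma:=\{0,1,\mathit{nil},\mathit{cons}\}$. Code machines and symbols by lists of bits, and write $\ulcorner\cdot\urcorner$ for codes. Let $f^*(u_1,\dots,u_k)$ be the list $[\ulcorner f\urcorner,u_1,\dots,u_k]$, and code $f(t_1,\dots,t_k)$ by $f^*(\ulcorner t_1\urcorner,\dots,\ulcorner t_k\urcorner)$. Machines read terms through these codes.

Theorem 1 gives a fixed program $\Pi$, over a signature $\Gamma'$, with a predicate $W$ such that $W(\ulcorner e\urcorner,u,v)$ holds exactly when $e$ accepts $(u,v)$. Add a predicate $\mathit{Val}$, clause (1) for each $f\in\Sigma$, and clause (2):
$$W(\ulcorner e\urcorner,f^*(\bar u),f^*(\bar u))\wedge\bigwedge_i\mathit{Val}(u_i,x_i)\ \to\ \mathit{Val}(f^*(\bar u),f(\bar x)),\tag{1}$$
$$W(\ulcorner e\urcorner,u,v)\wedge\mathit{Val}(u,x)\wedge\mathit{Val}(v,y)\ \to\ x\approx y.\tag{2}$$

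*Equations.* We use a standard encoding (see Claessen and Smallbone, 2018). Treat predicates as function symbols, and read an atom $P$ as $P\approx\top$ for a new constant $\top$. Add the equation $\mathit{if}(\top,x,y)\approx x$. Replace each clause $P_1\wedge\dots\wedge P_k\to s\approx t$ by
$$\mathit{if}(P_1,\mathit{if}(P_2,\dots\mathit{if}(P_k,s,t)\dots,t),t)\approx t.$$
Call the result $H_0$. Whenever $H_0$ proves the premises of an instance of a clause, it proves the conclusion. So it proves all true $W$-atoms. By (1) and induction, it proves $\mathit{Val}(\ulcorner t\urcorner,t)\approx\top$ for every $t\in D$. By (2), it proves every equation in $\rho$.

*Elimination.* Let $\delta_1,\dots,\delta_r$ be the symbols of $H_0$ outside $\Sigma$, with arities $k_1,\dots,k_r$. These numbers are absolute constants. Fix a constant $c\in\Sigma$. We may assume that each $k_i\ge1$, by turning every extra constant into a unary symbol applied to $c$.

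Choose $f_0\in\Sigma$ of arity $d$, and write $x\cdot y:=f_0(x,y,c,\dots,c)$. Define
$$\gamma_0:=\gamma,\qquad\gamma_i:=\gamma\cdot\gamma_{i-1},\qquad\tau_i(x_1,\dots,x_{k_i}):=(\cdots((\gamma_i\cdot x_1)\cdot x_2)\cdots)\cdot x_{k_i}.$$
Obtain $H(e,\gamma)$ from $H_0$ by replacing each $\delta_i$ with $\tau_i$. No $\tau_i$ repeats a variable, so this takes polynomial time. The replacement fixes $\Sigma$-terms and maps derivations to derivations. This proves (a).

*A model.* Suppose $\gamma$ is a gap. Let $U$ be a countable set that contains $D/\rho$ and infinitely many other elements. Fix a bijection between $U$ and $T(\Gamma')$, and use it to copy the least Herbrand model of $\Pi$ onto $U$. Let $\mathit{Val}$ hold exactly on the pairs $(\ulcorner t\urcorner,[t])$ with $t\in D$.

Choose a value for $\top$. Predicates return this value when true and a different one when false. Let $\mathit{if}(z,x,y)$ be $x$ when $z=\top$ and $y$ otherwise. Interpret former constants as constant functions. This defines every $\delta_i$ on $U$. The clauses, and hence $H_0$, now hold under *any* interpretation of $\Sigma$ on $U$ that satisfies
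$$f([t_1],\dots,[t_k])=[f(t_1,\dots,t_k)]\quad\text{whenever }f(t_1,\dots,t_k)\in D.\tag{3}$$
These requirements are consistent because $\rho$ is a partial congruence.

It remains to make each $\tau_i$ compute $\delta_i$. In $U\setminus(D/\rho)$, choose distinct elements $\langle0\rangle$ and $\langle i,u_1,\dots,u_j\rangle$, for $1\le i\le r$, $0\le j<k_i$ and $u_1,\dots,u_j\in U$. Since $\gamma$ is a gap, (3) leaves free the table entry that determines its value. Set that entry to $\langle0\rangle$. Then set $\langle0\rangle\cdot\langle i-1\rangle:=\langle i\rangle$ and
$$\langle i,u_1,\dots,u_j\rangle\cdot u:=\begin{cases}\langle i,u_1,\dots,u_j,u\rangle&\text{if }j+1<k_i,\\ \delta_i(u_1,\dots,u_j,u)&\text{if }j+1=k_i.\end{cases}$$
These entries have first arguments outside $D/\rho$, so they conflict with no earlier choice. Fill all other entries arbitrarily.

Now $\gamma_i$ has value $\langle i\rangle$ and $\tau_i$ computes $\delta_i$. We have a model of $H(e,\gamma)$ in which each $t\in D$ has value $[t]$. This proves (b). ■

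### Proof of Proposition 4

We build two copies of a finite algebra and glue them together in $2^\ell$ different ways. Assume first that $\Sigma$ consists of a binary product and two constants $p,q$.

*The algebra $A$.* Put $N:=2^\ell$, and let $u,v$ range over $\mathbb Z/N$. The elements of $A$ are:

- ten *names*, consisting of $o$ and the nine *letters* $a_1,b_1,c_1,a_2,b_2,c_2,g,\pi_1,\pi_2$, which we also list as $\lambda_1,\dots,\lambda_9$;
- *open pairs* $(u,v)$ and *frozen pairs* $[u,v]$;
- *sinks* $\omega_u$ and $\kappa_v$.

Each letter acts as a map on $A$. It sends every name to $\omega_0$, fixes every sink, and acts on pairs as follows.

| Letter | Image of $(u,v)$ | Image of $[u,v]$ |
|---|---|---|
| $a_1,\ b_1,\ c_1$ | $(u+1,v),\ (u+2,v),\ (2u,v)$ | $[u,v]$ |
| $a_2,\ b_2,\ c_2$ | $(u,v+1),\ (u,v+2),\ (u,2v)$ | $[u,v+1],\ [u,v+2],\ [u,2v]$ |
| $g$ | $[u,v]$ | $[u,v]$ |
| $\pi_1$ | $\omega_u$ | $\omega_u$ |
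| $\pi_2$ | $\kappa_v$ | $\kappa_v$ |

For a letter $\lambda$, put $\lambda\cdot y:=\lambda(y)$. Put $o\cdot o:=\lambda_1$, $o\cdot\lambda_i:=\lambda_{i+1}$ for $i<9$, and $o\cdot\lambda_9:=(0,0)$. In all other cases put $x\cdot y:=\pi_1(y)$. Both constants denote $o$.

For $\{i,j\}=\{1,2\}$ and every letter $\lambda$, the following hold between maps on $A$, with the rightmost letter applied first:
$$b_i=a_ia_i,\qquad c_ia_i=b_ic_i,\qquad c_ia_j=a_jc_i,\qquad a_1a_2=a_2a_1,\tag{4}$$
$$a_1g=c_1g=gg=g,\qquad a_2g=ga_2,\qquad c_2g=gc_2,\tag{5}$$
$$\pi_ig=\pi_ia_j=\lambda\pi_i=\pi_i.\tag{6}$$

*Two sheets.* Let $F:=A\times\{p,q\}$, with $(x,r)\cdot(y,r'):=(x\cdot y,r')$. The constant $r\in\{p,q\}$ denotes $(o,r)$. We call the second coordinate the *sheet*. The value of a term lies on the sheet of its rightmost leaf.

Define the ground terms
$$o^r:=r,\qquad\lambda_1^r:=p\cdot r,\qquad\lambda_{i+1}^r:=p\cdot\lambda_i^r,\qquad0^r:=p\cdot\lambda_9^r.$$
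Abbreviate $\lambda^p\cdot t$ to $\lambda t$. Numerical exponents denote iteration. Let $B$ consist of the relations (4)–(6), each applied to a variable $y$, together with
$$q\cdot y\approx p\cdot y,\qquad\lambda^q\cdot y\approx\lambda y,\qquad(\lambda x)\cdot y\approx\pi_1y,\qquad p\cdot(\lambda y)\approx\pi_1\lambda y,\tag{7}$$
$$\lambda\nu^r\approx\pi_10^r,\qquad c_i0^r\approx0^r,\qquad c_i^\ell a_i0^r\approx0^r,\tag{8}$$
for all letters $\lambda$, names $\nu$, sheets $r$ and $i\in\{1,2\}$. These equations hold in $F$. They are linear and non-collapsing, with variable depth at most two and total length $O(\ell)$.

*The initial algebra of $B$ is $F$.* Call the following terms *normal*, for $0\le u,v<N$:
$$\nu^r,\qquad a_1^ua_2^v0^r,\qquad ga_1^ua_2^v0^r,\qquad\pi_1a_1^u0^r,\qquad\pi_2a_2^v0^r.$$
They denote each element of $F$ exactly once. It suffices to show that $B$ equates every product of two normal terms with a normal term.

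Every normal term other than a $\nu^r$ is $B$-equal to a term $\lambda t'$, using $0^r\approx c_10^r$ if necessary. So (7) reduces each product either to some $p\cdot\nu^r$, which is normal, or to $\lambda t$ with $t$ normal. If $t=\nu^r$, apply (8).

Otherwise eliminate $b_i$ by (4). By (4) and $c_i0^r\approx0^r$, applying $c_i$ to $a_1^ua_2^v0^r$ doubles the exponent of $a_i$. The last equation of (8) then gives $a_i^N0^r\approx0^r$. Since $a_1$ and $a_2$ commute, both exponents reduce modulo $N$. This handles $a_i$ and $c_i$ on open pairs. The relations (5) and (6) handle the remaining cases.

Binary expansion, using $a_i$ and $c_i$, gives every element of $F$ a term of size $O(\ell)$.

*The sunflower.* Call $J\subseteq A$ *closed* if $A\cdot J\subseteq J$. Identifying $(y,p)$ with $(y,q)$ for all $y\in J$ is then a congruence of $F$. Write $F/J$ for the quotient. Put
$$K:=\{\kappa_v:v\in\mathbb Z/N\},\qquad J_w:=\{[w,v]:v\in\mathbb Z/N\}\cup\{\omega_w\}\cup K.$$
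Every subset of $K$ is closed, and $J_w$ is the least closed set containing $[w,0]$.

For $w\in\mathbb Z/N$, form $E_w$ by adding to $B$ one ground equation of size $O(\ell)$ that identifies $([w,0],p)$ with $([w,0],q)$. Its initial algebra is $F/J_w$. Since $J_w\cap J_{w'}=K$ for $w\ne w'$, the $E_w$ form a sunflower whose core $\theta$ has quotient $F/K$. This proves (b). Evaluating terms with $\ell$-bit arithmetic proves (c).

*The core needs $N$ equations.* We first claim that if a term $t$ has value $\kappa_v$ in $A$ when all variables are set to $\omega_0$, then it has value $\kappa_v$ under every assignment.

A product with a sink as either factor is a sink. So under this assignment every non-ground term evaluates to a sink. The term $t$ must be a product $t_1\cdot t_2$. If $t_2$ evaluates to a sink, that sink is $\kappa_v$, and the claim follows by induction because $x\cdot\kappa_v=\kappa_v$ for all $x$. Otherwise $t_1$ must evaluate to $\pi_2$. Neither factor then evaluates to a sink, so $t$ is ground. This proves the claim.

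Now suppose $Th_G(H)=\theta$. Every element of $F/K$ is the value of a ground term, so each equation of $H$ holds in $F/K$, and hence in $A$. If its sides have the same rightmost leaf, it holds in $F$.

Otherwise give every variable the value $\omega_0$, choosing sheets so that the two rightmost leaves lie on different sheets. The equation holds in $F/K$, so the common value of its sides in $A$ is some $\kappa_v$. By the claim, both sides always have this value in $A$. The equation therefore holds in $F/J$ for every closed $J$ containing $\kappa_v$. We say that it *uses* $\kappa_v$.

Each equation uses at most one element of $K$. If $|H|<N$, some $\kappa_v$ is unused. Then $F/(K\setminus\{\kappa_v\})$ is a model of $H$ that separates $(\kappa_v,p)$ from $(\kappa_v,q)$, contradicting $Th_G(H)=\theta$. This proves (a).

*Other signatures.* Choose constants $p,q$ and a symbol $f$ of arity $d$, and read $x\cdot y$ as $f(p,\dots,p,x,y)$. Add to $B$ the equation $f(x_1,\dots,x_d)\approx x_{d-1}\cdot x_d$. Add $f'(x_1,\dots,x_k)\approx\pi_1x_k$ for every other non-constant $f'$, and $c\approx p$ for every other constant $c$. These equations define all operations on $A$, $F$ and $F/J$. In all these algebras at once, they convert any $\Sigma$-term into a term in $\cdot$, $p$ and $q$. The preceding argument applies to the converted equations. ■

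### Proof of Proposition 5

Let $\Sigma_d$ consist of $f_0,\dots,f_{2d}$ of arity $d$, unary symbols $0,1$, and a constant $c$. A *string* is a term built from $0$, $1$ and $c$, and its length is its number of unary symbols. Fix $\ell$ distinct strings of length $\ell$, called *digits*.

For $w\in\{0,1\}^\ell$, let $E_w$ contain the following equations for each digit $a$ and each $1\le i\le d$. The displayed argument is in position $i$, and every other position $j$ holds $x_j$.
$$f_{i-1}(\dots,a,\dots)\approx f_i(\dots,wa,\dots),\qquad f_{d+i-1}(\dots,wa,\dots)\approx f_{d+i}(\dots,a,\dots).$$
Thus $E_w$ marks the arguments one at a time with $w$ and then removes the marks. Let $C$ consist of the $\ell^d$ equations $f_0(\bar a)\approx f_{2d}(\bar a)$, where $\bar a$ is a tuple of digits. Put $\theta:=Th_G(C)$. Every $E_w$ proves $C$.

*The sunflower.* Under $E_w$, each string is alone in its class, and no step applies at a root labelled $0$, $1$ or $c$. Steps below the root preserve the classes of the arguments. The root step from $f_{j-1}$ to $f_j$ acts on tuples of classes as a partial injection, so opposite steps cancel. Hence, if $E_w\vdash f_i(\bar s)\approx f_j(\bar t)$ with $i\le j$, the classes of $\bar t$ arise from those of $\bar s$ by steps $i+1,\dots,j$. There are three cases.

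- If $i=j$, corresponding arguments are equivalent.
- If $(i,j)=(0,2d)$, the equation lies in $C$.
- Otherwise some position, determined by $i$ and $j$, is changed exactly once. The two arguments there are $a$ and $wa$ for a digit $a$, so the equation determines $w$.

By induction on size, a ground equation proved by two different $E_w$ lies in $\theta$. The third case also shows that their ground theories are distinct. So they form a sunflower with core $\theta$.

*Part (a).* Suppose $Th_G(H)=\theta$. The class of $f_0(\bar a)$ is $\{f_0(\bar a),f_{2d}(\bar a)\}$. A ground derivation between these terms stays in that class, so it contains a root step from one to the other. Thus $f_0(\bar a)\approx f_{2d}(\bar a)$ is an instance of some $l\approx r$ in $H$, up to orientation.

Suppose $l\approx r$ contains a variable. Its sides cannot be two distinct variables, since $\theta$ is not total. Substitute a string of length $\ell+1$ for every variable. The result either equates a string with a non-string, or has roots $f_0$ and $f_{2d}$ and an argument that is not a digit. Neither kind of equation lies in $\theta$. So $l\approx r$ is ground, and $H$ contains all of $C$ up to orientation.

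*Part (b).* If $H$ fails to prove an equation of $C$, that equation suffices. Otherwise some $l\approx r$ in $H$ has a ground instance outside $\theta$. Let $t{\downarrow}$ be the result of replacing every subterm $f_0(\bar a)$ of $t$ by $f_{2d}(\bar a)$. Ground terms are related by $\theta$ exactly when these normal forms agree, and $l{\downarrow}\ne r{\downarrow}$ because $C$ does not prove $l\approx r$.

Let $L:=\|H\|+\ell+1$, and let $\sigma$ send the $j$-th variable of $l\approx r$ to the string $0^{jL}(c)$. An argument containing a variable becomes too large to be a digit, so $\sigma$ commutes with $\downarrow$. It is also injective on terms of size less than $L$, because the length of each maximal string identifies the variable substituted into it, if any. Hence $l\sigma\approx r\sigma$ lies in $Th_G(H)\setminus\theta$. Its size is $O(\|H\|^2L)$. ■
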